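# A SHARP LIMIT ON THE GAIN FROM TOTALLY POSITIVE CORRELATION IN GAUSSIAN PARETO ROBUST RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Gao, and Lee (2017) allocate a simulation budget over designs and independent input scenarios to identify the Pareto robust set, and leave open what can be gained from correlation between scenarios. We study this question for independent designs with Gaussian outputs and known covariances. A replication may evaluate any batch of scenarios with common random numbers, at a cost equal to the batch size. Suppose that the scenario correlation matrix $R$ is totally positive, that is, its partial correlations are nonnegative. We prove that the supremum, over all configurations, of the factor by which the optimal large deviation rate improves is exactly $1/\gamma(R)$, where $\gamma(R)=\max\{\min_k Q_{kk}^2: Q^TQ\preceq R\}$. The bound is matched by an explicit determinantal allocation. For arbitrary positive definite covariances, an allocation of this form is optimal whenever there is a single Pareto robust design. Under total positivity, batches of two scenarios lose at most a factor of two, which is sharp. Nonnegative correlation alone does not imply the bound $1/\gamma(R)$.

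## 1 INTRODUCTION

Ranking and Selection (R&S) asks how to divide a simulation budget among finitely many designs so that the best ones are identified reliably. The optimal computing budget allocation (OCBA) approach (Chen et al. 2000) treats this as an optimization problem, and its large deviation form maximizes the decay rate of the probability of false selection, $P(FS)$ (Glynn and Juneja 2004). When the input model is uncertain, each design must be evaluated under several scenarios. One may then compare worst cases (Fan, Hong, and Zhang 2013). Alternatively, Liu, Gao, and Lee (2017) regard each scenario as an objective and select all non-dominated designs. Their procedure, PR-OCBA, assumes independent scenarios, and they name the use of correlation as a direction for future work.

Three lines of research bear on this question. The first studies correlation between designs (Fu et al. 2007). The second allows correlated objectives in Pareto set selection, but every replication observes all objectives (Applegate et al. 2020; Kone, Jourdan, and Kaufmann 2025). In the related minimax problem, the experiments of Li, Wan, and Hong (2025) show that correlation between scenarios can even reduce accuracy. The third line concerns estimation from partially overlapping samples. For two variables with correlation $\rho$, the best overlap multiplies the variance by $(1+\sqrt{1-\rho^2})/2$ (Patterson 1950; Cochran 1977, chap. 12). For many variables, multilevel best linear unbiased estimators are optimized numerically, with one decision variable for each subset (Schaden and Ullmann 2020; Croci, Willcox, and Wright 2023).

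We adopt the sampling model of the third line and determine how far it can improve Pareto robust R&S with Gaussian outputs and known covariances. Our benchmark is the exactly optimal allocation with independent scenarios, which is at least as good as PR-OCBA. For a positive definite $s\times s$ correlation matrix $R$, define

$$\gamma(R)=\max\Big\{\min_{k\le s}Q_{kk}^2:\ Q\in\mathbb R^{s\times s},\ Q^TQ\preceq R\Big\},\tag{1}$$

where $\preceq$ is the positive semidefinite order. If $R$ is totally positive, the speed-up is at most $1/\gamma(R)$, whatever the number of designs, the means, the variances and the Pareto robust set. For every $R$, two designs suffice to approach this value. For example, with correlations $0.9^{|k-l|}$ the speed-up is below $2.5$ for any number of scenarios.

The main step is a closed-form solution of the allocation problem over all $2^s-1$ batches when the criterion is a weighted sum of scenario variances. To our knowledge, both this solution and the sharp limit are new. The construction integrates a determinantal identity of Mutný, Dereziński, and Krause (2020). The matching trace argument parallels that of Gill and Massar (2000) in quantum estimation, and max-min quantities like (1) occur in minimax state discrimination (D'Ariano, Sacchi, and Kahn 2005).

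Section 2 states the problem. Section 3 derives the allocation and the limit. Section 4 evaluates the limit on explicit configurations and shows that it can fail without total positivity. Section 5 concludes.

## 2 PROBLEM STATEMENT

There are $r\ge2$ designs and $s$ scenarios. Running design $i$ under all scenarios with one random seed would produce a Gaussian vector with mean $h_i\in\mathbb R^s$ and known positive definite covariance $\Sigma_i$. Let $\sigma_{ik}^2$ be its variances and $R_i$ its correlation matrix. Different replications, including those of different designs, are independent. We assume $h_{ik}\ne h_{jk}$ for $i\ne j$. A *configuration* is a choice of $r$, the means and the covariances.

**Definition 1** (Pareto Robust Set) Design $i$ dominates design $j$ if $h_i\le h_j$ componentwise and $h_i\neq h_j$. The Pareto robust set $S_p$ consists of the designs that are not dominated.

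**Definition 2** (Total Positivity) A positive definite matrix is totally positive of order two, or MTP$_2$, if its inverse has no positive off-diagonal entry.

This is the usual notion of total positivity for Gaussian vectors (Karlin and Rinott 1983). It covers equal nonnegative correlations, one-factor models with nonnegative loadings, and the correlations $\rho^{|k-l|}$ with $0\le\rho<1$. The matrix $\Sigma_i$ is MTP$_2$ exactly when $R_i$ is.

A replication of design $i$ on a nonempty *batch* $A\subseteq\{1,\dots,s\}$ reveals the coordinates in $A$ and costs $|A|$. Let $K_A(\Sigma)$ be the inverse of the principal submatrix $\Sigma_{AA}$, padded with zeros to size $s\times s$. An *allocation* is a family of weights $n=(n_{iA})\ge0$ such that, for each design, every scenario lies in a batch of positive weight. Define

$$C(n)=\sum_{i,A}|A|\,n_{iA},\qquad M_i=\sum_A n_{iA}K_A(\Sigma_i),\qquad V_i=M_i^{-1}.$$

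Since $\operatorname{tr}(\Sigma K_A(\Sigma))=|A|$, the cost is determined by the information matrices $M_i$:

$$C(n)=\sum_i\operatorname{tr}(\Sigma_iM_i).\tag{2}$$

For large $N$, we run $\lceil Nn_{iA}\rceil$ replications of each type, at total cost $NC(n)+O(1)$. We estimate each $h_i$ by maximum likelihood and select the Pareto set of the estimates. The estimator of $h_i$ is Gaussian and unbiased, and $N$ times its covariance tends to $V_i$. Let $I(n)=\lim_{N\to\infty}-N^{-1}\log P(FS)$. Lemma 1 shows that this limit exists.

**Definition 3** (Speed-up) Let $T_q$ be the infimum of $C(n)$ over allocations with $I(n)\ge1$ that use batches of size at most $q$. Put $T=T_s$. The speed-up from correlation is $T_1/T$.

Both $C$ and $I$ are homogeneous of degree one, so $1/T_q$ is the best rate per unit budget. For $q=1$, all observations are independent and the estimators are sample means. This is the model of Liu, Gao, and Lee (2017) with Gaussian outputs. As in that paper, allocations may depend on the true means.

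## 3 ASYMPTOTIC OPTIMAL ALLOCATION UNDER CORRELATION

### 3.1 Rate Function of False Selection

Let $F$ be the set of mean arrays $g=(g_1,\dots,g_r)$ whose Pareto set differs from $S_p$. For positive semidefinite $M_1,\dots,M_r$, put

$$J(M_1,\dots,M_r)=\inf_{g\in F}\ \frac12\sum_i(g_i-h_i)^TM_i(g_i-h_i).$$

This function is nondecreasing in each $M_i$.

**Lemma 1**

(a) For each $g\in F$ there are signs $\xi_i\in\{-1,1\}$ such that $F$ contains every $g'$ with $\xi_i(g_i'-g_i)\ge0$ componentwise for all $i$.

(b) $I(n)=J(M_1,\dots,M_r)$.

(c) Let $\delta<0.4$. Suppose that a procedure chooses designs and batches adaptively, stops almost surely, and returns the Pareto robust set with probability at least $1-\delta$ for all means without ties. Then its expected cost is at least $T\log(1/(2.4\delta))$.

*Proof.* (a) If some $i\in S_p$ is dominated at $g$, it stays dominated when $g_i$ increases and the other vectors decrease. Otherwise some $j\notin S_p$ is undominated at $g$. It stays so when $g_j$ decreases and the other vectors increase.

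(b) By (a), $F$ lies in the closure of its interior. The Gaussian rate function is continuous, so the upper and lower bounds of the Gärtner-Ellis theorem (Dembo and Zeitouni 2010, chap. 2) agree on $F$.

(c) Let $\bar n_{iA}$ be the expected replication counts, which we may assume finite. The change-of-measure inequality (Kaufmann, Cappé, and Garivier 2016, Lemma 1) gives, for each $g\in F$ without ties,

$$\sum_{i,A}\bar n_{iA}\cdot\tfrac12(g_i-h_i)^TK_A(\Sigma_i)(g_i-h_i)\ \ge\ \log\frac1{2.4\delta}.$$

Such $g$ are dense in $F$ by (a). After adding arbitrarily small weights if necessary, $\bar n$ is therefore an allocation whose rate is at least the right side. Homogeneity gives the claim. ∎

By part (c), every lower bound on $T$ below also applies to sequential procedures with a confidence guarantee.

We use two standard facts. For positive definite $M$ and $V=M^{-1}$, the Cauchy-Schwarz inequality reads

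$$(u^Tx)^2\le(u^TVu)(x^TMx).\tag{3}$$

Also, if $u^Th_i<u^Th_j$, the minimum of the quadratic form in $J$ over the half-space $\{u^Tg_i\ge u^Tg_j\}$ is

$$\frac{(u^Th_j-u^Th_i)^2}{2\,u^T(V_i+V_j)u}.\tag{4}$$

Suppose that $S_p=\{1\}$. Then $g\in F$ exactly when design 1 fails to dominate some other design at $g$. The closure of $F$ is the union of the half-spaces $\{g_{1k}\ge g_{jk}\}$, so

$$I(n)=\min_{j\ne1,\ k\le s}\ \frac{(h_{jk}-h_{1k})^2}{2(V_{1,kk}+V_{j,kk})}.\tag{5}$$

Only marginal variances appear in (5). In this case correlation brings no gain if every replication evaluates all scenarios, or if plain sample means are used. Any gain has to come from combining different, overlapping batches.

### 3.2 Optimal Allocation Problem

We first treat one design with covariance $\Sigma$, and omit the index $i$. Write $\|\cdot\|_*$ for the sum of singular values and $\|\cdot\|_F$ for the Frobenius norm. For $w\in\mathbb R^s_{\ge0}$, define

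$$B=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_s}),\qquad L=B\Sigma B,\qquad \phi_\Sigma(w)=\operatorname{tr}L^{1/2}=\|\Sigma^{1/2}B\|_*.$$

When all $w_k>0$, define the *determinantal allocation* by

$$n_A=\frac{\det L_{AA}}{\pi}\int_0^\infty\frac{t^{|A|-3/2}}{\det(\mathrm{Id}+tL)}\,dt,\qquad A\neq\emptyset.\tag{6}$$

The integral converges because $1\le|A|\le s$ and $L$ is positive definite.

**Theorem 1** Let $\Sigma$ be any positive definite matrix.

(a) If all $w_k>0$, allocation (6) has information matrix $BL^{-1/2}B$, cost $\phi_\Sigma(w)$, and variances $V_{kk}=(L^{1/2})_{kk}/w_k$.

(b) For every $w\ge0$,

$$\inf_n\Big\{C(n)+\sum_kw_kV_{kk}\Big\}=\inf_{M\succ0}\big\{\operatorname{tr}(\Sigma M)+\operatorname{tr}(B^2M^{-1})\big\}=2\phi_\Sigma(w).$$

*Proof.* (a) Start from the expansion in principal minors,

$$\det(\mathrm{Id}+tL)=1+\sum_{A\ne\emptyset}t^{|A|}\det L_{AA}.$$

Differentiating with respect to the matrix $L$ gives the identity of Mutný, Dereziński, and Krause (2020):

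$$t\det(\mathrm{Id}+tL)\,(\mathrm{Id}+tL)^{-1}=\sum_{A\ne\emptyset}t^{|A|}\det(L_{AA})\,K_A(L).$$

Multiply by $t^{-3/2}/(\pi\det(\mathrm{Id}+tL))$ and integrate over $t>0$. For $\lambda>0$,

$$\frac1\pi\int_0^\infty\frac{t^{-1/2}}{1+t\lambda}\,dt=\lambda^{-1/2}.$$

Applying this to each eigenvalue of $L$ yields $L^{-1/2}=\sum_An_AK_A(L)$. Since $B$ is diagonal, $K_A(\Sigma)=BK_A(L)B$. Hence $M=BL^{-1/2}B$ and $V=B^{-1}L^{1/2}B^{-1}$. By (2), the cost is $\operatorname{tr}(LL^{-1/2})=\phi_\Sigma(w)$.

(b) For every positive definite $M$,

$$\phi_\Sigma(w)\le\|\Sigma^{1/2}M^{1/2}\|_F\,\|M^{-1/2}B\|_F\le\tfrac12\big(\operatorname{tr}(\Sigma M)+\operatorname{tr}(B^2M^{-1})\big).$$

With (2), this shows that the three quantities in (b) are in nonincreasing order. If all $w_k>0$, allocation (6) has $C(n)=\sum_kw_kV_{kk}=\phi_\Sigma(w)$, so they are equal. For general $w$, use (6) with weights $w+\varepsilon\mathbf 1$ and let $\varepsilon\downarrow0$. ∎

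For diagonal $\Sigma$ we have $\phi_\Sigma(w)=\sum_k\sigma_k\sqrt{w_k}$, the value given by Neyman allocation. Part (b) also shows that $\phi_\Sigma$ is concave, being an infimum of affine functions.

Allocation (6) need not be listed batch by batch. The total weight of batches of size $q$ is an elementary symmetric function of the eigenvalues of $L$, multiplied by a one-dimensional integral. Given its size, the batch follows a fixed-size determinantal point process, for which efficient samplers are known (Kulesza and Taskar 2012).

**Theorem 2** Suppose that $S_p=\{1\}$, and let the $\Sigma_i$ be arbitrary positive definite matrices. Then

$$T=\max_{w_2,\dots,w_r\in\mathbb R^s_{\ge0}}\Big\{2\sum_{i=1}^r\phi_{\Sigma_i}(w_i)-\frac12\sum_{j=2}^r\sum_{k\le s}w_{jk}(h_{jk}-h_{1k})^2\Big\},\qquad w_1=\sum_{j=2}^rw_j.\tag{7}$$

Every maximizer is strictly positive. Applying (6) to each pair $(\Sigma_i,w_i)$ at a maximizer gives an optimal allocation.

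*Proof.* By (5), $T$ is the infimum of $C(n)$ subject to

$$V_{1,kk}+V_{j,kk}\le\tfrac12(h_{jk}-h_{1k})^2,\qquad j\ge2,\ k\le s.$$

These constraints are convex in $n$, and a large multiple of any allocation satisfies them strictly. By Slater's theorem, strong duality holds and the dual optimum is attained. With multipliers $w_{jk}$, the Lagrangian separates over designs, and Theorem 1(b) gives (7).

The constraints bound every $\operatorname{tr}V_i$, so they keep the eigenvalues of $M_i$ away from zero. The feasible allocations with cost at most $T+1$ therefore form a compact set, and an optimal allocation $n^*$ exists.

Let $w$ maximize (7), and let $B_i,L_i$ correspond to $(\Sigma_i,w_i)$. Then $n^*$ minimizes the Lagrangian at $w$. By Theorem 1(b), its information matrix $M_i^*$ minimizes $\operatorname{tr}(\Sigma_iM)+\operatorname{tr}(B_i^2M^{-1})$ over all positive definite $M$. Stationarity gives

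$$M_i^*\Sigma_iM_i^*=B_i^2.$$

The left side is positive definite, so $w_i>0$. The equation has only one positive definite solution, since it prescribes the square of $\Sigma_i^{1/2}M_i^*\Sigma_i^{1/2}$. That solution is $B_iL_i^{-1/2}B_i$. Hence (6) has the same information matrices as $n^*$, and so the same cost and rate. ∎

Theorem 2 replaces a problem in $r(2^s-1)$ variables by a concave maximization in $(r-1)s$ variables, with no approximation.

### 3.3 The Largest Possible Speed-up

We now allow any Pareto robust set. We begin with a dual form of (1). Let $\mathcal P$ be the probability simplex in $\mathbb R^s$.

**Lemma 2** For every positive definite correlation matrix $R$,

$$\sqrt{\gamma(R)}=\min_{a\in\mathcal P}\|R^{1/2}\operatorname{diag}(a)\|_*.\tag{8}$$

In particular, $\min_k(R^{1/2})_{kk}\le\sqrt{\gamma(R)}\le s^{-1}\operatorname{tr}R^{1/2}$.

*Proof.* The set $\mathcal Q=\{Q:Q^TQ\preceq R\}$ consists of the matrices $UR^{1/2}$ with $U$ of operator norm at most one. It is convex and compact, and norm duality gives

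$$\|R^{1/2}\operatorname{diag}(a)\|_*=\max_{Q\in\mathcal Q}\sum_ka_kQ_{kk}.$$

By the minimax theorem, the right side of (8) equals $\max_{Q\in\mathcal Q}\min_kQ_{kk}$. Changing the sign of a row preserves $\mathcal Q$, so this is $\sqrt{\gamma(R)}$. The two bounds follow by taking $Q=R^{1/2}$ and uniform $a$. ∎

If all correlations equal $\rho\in[0,1)$, then $R^{1/2}$ has constant diagonal and the two bounds agree:

$$\gamma(R)=\left(\frac{\sqrt{1+(s-1)\rho}+(s-1)\sqrt{1-\rho}}{s}\right)^2.\tag{9}$$

For $s=2$, this is the classical factor $(1+\sqrt{1-\rho^2})/2$ mentioned in Section 1.

With several Pareto robust designs, a false selection can require simultaneous errors in several scenarios, so the rate also depends on off-diagonal entries of $V_i$. The next lemma controls their effect. Part (b) is a rate version of the inequality of Slepian (1962).

**Lemma 3**

(a) If $R_i$ is MTP$_2$, then under every allocation $M_i$ has no positive off-diagonal entry and $V_i$ has no negative entry.

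(b) Let $V_1,\dots,V_r$ be positive definite with nonnegative entries, and let $D_i$ be the diagonal part of $V_i$. Then $J(V_1^{-1},\dots,V_r^{-1})\le J(D_1^{-1},\dots,D_r^{-1})$.

*Proof.* (a) Let $K$ be the inverse of a covariance matrix. Deleting coordinate $m$ from the covariance replaces $K_{kl}$ by $K_{kl}-K_{km}K_{ml}/K_{mm}$. This keeps the off-diagonal entries nonpositive if they all were. Hence every $K_A(\Sigma_i)$ has nonpositive off-diagonal entries, and so does $M_i$.

Write $M_i=c(\mathrm{Id}-P)$ with $c$ above the largest eigenvalue of $M_i$. Then $P$ has nonnegative entries and eigenvalues in $(0,1)$. Therefore $V_i=c^{-1}\sum_{m\ge0}P^m$ has nonnegative entries.

(b) Let $V$ be one of the given matrices and let $x\in\mathbb R^s$. Let $x'$ minimize $y^TV^{-1}y$ over $y\ge x$, and call the minimum $v$. The optimality conditions say that $u=V^{-1}x'$ satisfies $u\ge0$ and $u^T(x'-x)=0$. Thus $v=u^TVu=u^Tx$. Since $u$ and $V$ are nonnegative,

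$$v^2=(u^Tx)^2\le\Big(\sum_ku_k^2V_{kk}\Big)\Big(\sum_k\frac{x_k^2}{V_{kk}}\Big)\le v\sum_k\frac{x_k^2}{V_{kk}}.$$

It follows that $v\le\sum_kx_k^2/V_{kk}$.

Now take $g\in F$ with the signs of Lemma 1(a). Apply the preceding step to $V_i$ and $x_i=\xi_i(g_i-h_i)$, and put $g_i'=h_i+\xi_ix_i'$. Then $g'\in F$, and

$$(g'_i-h_i)^TV_i^{-1}(g'_i-h_i)\le(g_i-h_i)^TD_i^{-1}(g_i-h_i).$$

Sum over $i$ and take the infimum over $g$. ∎

**Theorem 3**

(a) Suppose that every $R_i$ is MTP$_2$, or that $|S_p|=1$. Then

$$T\ \ge\ \Big(\min_i\gamma(R_i)\Big)\,T_1.$$

(b) For every positive definite correlation matrix $R$ and every $\varepsilon>0$, there is a configuration with $r=2$, $\Sigma_1=\Sigma_2=R$ and $|S_p|=1$ such that $T\le(\gamma(R)+\varepsilon)T_1$.

Consequently, if $R$ is MTP$_2$, the supremum of the speed-up over all configurations with $R_1=\dots=R_r=R$ is exactly $1/\gamma(R)$.

*Proof.* (a) Given an allocation $n$, define an allocation $n^0$ on single scenarios by

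$$n^0_{i\{k\}}=\sigma_{ik}^2/V_{i,kk}.\tag{10}$$

Its covariance matrices are the diagonal parts of the $V_i$. We have $I(n^0)\ge I(n)$, by Lemma 3 in the MTP$_2$ case and by (5) when $|S_p|=1$.

It remains to compare costs. Fix $i$ and let $Q$ attain (1) for $R_i$. Let $q_k^T$ be row $k$ of $Q\operatorname{diag}(\sigma_{i1},\dots,\sigma_{is})$. Then $\sum_kq_kq_k^T\preceq\Sigma_i$, and entry $k$ of $q_k$ is $Q_{kk}\sigma_{ik}$. Using (3) with $u$ the $k$th unit vector,

$$\operatorname{tr}(\Sigma_iM_i)\ \ge\ \sum_kq_k^TM_iq_k\ \ge\ \sum_k\frac{Q_{kk}^2\sigma_{ik}^2}{V_{i,kk}}\ \ge\ \gamma(R_i)\sum_kn^0_{i\{k\}}.$$

Summing over $i$ and using (2) gives $C(n)\ge\min_i\gamma(R_i)\,C(n^0)$. This proves (a).

(b) Write $\gamma=\gamma(R)$, and note that $0<\gamma\le1$. Let $a$ attain the minimum in (8), and let $G$ be its support. On positive vectors $b$ indexed by $G$, the objective in (8) is the smooth function

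$$f(b)=\operatorname{tr}L(b)^{1/2},\qquad L(b)=\operatorname{diag}(b)\,R_{GG}\operatorname{diag}(b).$$

From $df=\frac12\operatorname{tr}(L^{-1/2}dL)$ we obtain $\partial f/\partial b_k=(L^{1/2})_{kk}/b_k$. At the minimizer $a$, these derivatives are equal for all $k\in G$. Their average with weights $a_k$ is $f(a)=\sqrt\gamma$. Hence

$$(L(a)^{1/2})_{kk}=\sqrt\gamma\,a_k,\qquad k\in G.$$

For each of the two designs, apply (6) to $R_{GG}$ with $w_k=a_k^2$. By Theorem 1(a), this costs $\sqrt\gamma$ and gives $V_{kk}=\sqrt\gamma/a_k$ on $G$. Give each scenario outside $G$ its own batch, with weight $\varepsilon/s$.

Set $h_1=0$ and $h_{2k}=2\sqrt{V_{kk}}$ for all $k$. By (5), the allocation has rate one, so $T\le2\sqrt\gamma+2\varepsilon$.

An allocation on single scenarios with rate at least one satisfies $1/n_{1\{k\}}+1/n_{2\{k\}}\le h_{2k}^2/2$. This forces $n_{1\{k\}}+n_{2\{k\}}\ge8/h_{2k}^2$. Therefore

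$$T_1\ge\sum_{k\in G}\frac{2a_k}{\sqrt\gamma}=\frac2{\sqrt\gamma},\qquad\text{and so}\qquad\frac T{T_1}\le\gamma+\varepsilon.\qquad∎$$

With two designs, the upper and lower rate bounds in Theorem 2 of Liu, Gao, and Lee (2017) coincide, so PR-OCBA attains $T_1$. The speed-up in part (b) is thus exactly the speed-up over PR-OCBA.

### 3.4 Batches of Two Scenarios

Allocation (6) uses batches of every size. The next result gives the worst-case loss from using only single scenarios and pairs.

**Theorem 4** If every $R_i$ is MTP$_2$, then $T_2\le2T$. No constant smaller than 2 is valid for all such configurations and all $s$.

*Proof.* Fix an allocation and a design, and omit the index $i$. By Lemma 3(a), $z=V\mathbf1$ is strictly positive. Using $Mz=\mathbf 1$ and comparing coefficients,

$$x^TMx=\sum_k\frac{x_k^2}{z_k}+\sum_{k<l}(-M_{kl})z_kz_l\Big(\frac{x_k}{z_k}-\frac{x_l}{z_l}\Big)^2.$$

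All coefficients are nonnegative. Hence $M=\sum_uuu^T$ for a finite family of nonzero vectors $u$, each with at most two nonzero entries. This is the factor-width decomposition of Boman et al. (2005).

If $u$ has support $A$, then (3) gives $uu^T\preceq(u^T\Sigma u)K_A(\Sigma)$. For each $u$, put weight $u^T\Sigma u$ on its support. The resulting information matrix is at least $M$, and the cost is at most $2\sum_uu^T\Sigma u=2\operatorname{tr}(\Sigma M)$. Doing this for every design proves $T_2\le2T$.

For sharpness, take the configuration of Theorem 3(b) with all correlations equal to $\rho\in(0,1)$. If $|A|\le2$, then $\operatorname{tr}K_A(R)\le|A|/(1-\rho^2)$. Also, $1/V_{i,kk}\le M_{i,kk}$ by (3). So for any allocation $n$ with batches of size at most two, allocation (10) has the same rate and costs at most $C(n)/(1-\rho^2)$. Thus $T_2\ge(1-\rho^2)T_1$, and

$$\frac{T_2}{T}\ge\frac{1-\rho^2}{\gamma(R)+\varepsilon}.$$

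By (9), the right side tends to $1+\rho$ as $\varepsilon\downarrow0$ and $s\to\infty$. Now let $\rho\uparrow1$. ∎

## 4 EXPLICIT CONFIGURATIONS

### 4.1 Heap Configuration

The limit in Theorem 3 is attained on a test problem of Liu, Gao, and Lee (2017). Their constant-variance heap configuration has $h_{ik}=i+k-1$ and $\sigma_{ik}^2=25$.

**Corollary 1** In this configuration, let all designs share a correlation matrix $R$ whose square root has constant diagonal, as holds for equal correlations. Then the speed-up is exactly $1/\gamma(R)$ for every $r\ge2$.

*Proof.* Here $S_p=\{1\}$, and by Lemma 2 the diagonal entries of $R^{1/2}$ equal $\sqrt\gamma$. By (5), the problem defining $T_1$ splits into $s$ identical problems. It therefore has an optimal solution of the form $n_{i\{k\}}=m_i$.

For design $i$, use (6) with all $w_k=\gamma m_i^2/25$. Then $L^{1/2}=\sqrt\gamma\,m_iR^{1/2}$. By Theorem 1(a), the cost is $\gamma sm_i$ and $V_{i,kk}=25/m_i$. The rate (5) is unchanged, so $T\le\gamma T_1$. Theorem 3(a) gives the reverse inequality. ∎

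### 4.2 Autoregressive Configuration

For scenarios on an equally spaced grid of one input parameter, a simple model is $R_{kl}=\rho^{|k-l|}$ with $0\le\rho<1$. Put

$$f(\theta)=\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2},\qquad c_\rho=\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f(\theta)}\,d\theta.$$

**Corollary 2** If all designs have these correlations, the speed-up is at most $c_\rho^{-2}$. Its supremum over configurations tends to $c_\rho^{-2}$ as $s\to\infty$.

*Proof.* The matrix $R$ is the $s\times s$ Toeplitz matrix with symbol $f$. Let $Q$ be the one with symbol $\sqrt f$. Bessel's inequality gives $Q^TQ\preceq R$, and $Q_{kk}=c_\rho$. Hence $\gamma(R)\ge c_\rho^2$.

By Szegő's limit theorem (Grenander and Szegő 1958), $s^{-1}\operatorname{tr}\psi(R)$ tends to the average of $\psi\circ f$ for continuous $\psi$. Taking $\psi$ to be the square root and using Lemma 2 gives $\gamma(R)\to c_\rho^2$. Since $R$ is MTP$_2$, Theorem 3 applies. ∎

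Table 1: Supremum of the speed-up over all configurations, evaluated from (9) and Corollary 2.

| Correlation structure | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|
| Two scenarios | 1.07 | 1.39 | 1.75 |
| Equal correlations, $s=10$ | 1.32 | 2.91 | 6.10 |
| Equal correlations, $s\to\infty$ | 2 | 10 | 100 |
| Autoregressive, $s\to\infty$ | 1.16 | 2.50 | 11.0 |

### 4.3 A Configuration Without Total Positivity

The last result shows that, for $s\ge4$, total positivity in Theorem 3(a) cannot be replaced by nonnegative correlation.

**Proposition 1** If all correlations are nonnegative, the speed-up is at most $s$. For each $s\ge2$ and $\eta>0$, there is such a configuration, with two designs and a common $R$, for which $1/\gamma(R)\le2$ and the speed-up exceeds $s-1-\eta$.

*Proof.* Let $C_i$ be the cost that an allocation spends on design $i$. Since $K_A(\Sigma_i)\preceq\Sigma_i^{-1}$, we have $M_i\preceq C_i\Sigma_i^{-1}$. Apply Lemma 3(b) to the matrices $\Sigma_i/C_i$. It shows that the allocation $n_{i\{k\}}=C_i$ has at least the original rate. Its cost is $s$ times the original cost, which proves the first claim.

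For the example, let $m=s-1$ and $0<t<1$. All variances equal one. The first $m$ scenarios are mutually independent, and each has correlation $t/\sqrt m$ with scenario $s$. In an orthonormal basis, $R$ is a $2\times2$ correlation block with parameter $t$ together with an identity block. With $c=(\sqrt{1+t}+\sqrt{1-t})/2$, the diagonal entries of $R^{1/2}$ are $c$ and $1-(1-c)/m$. Both are at least $1/\sqrt2$, so $\gamma(R)\ge1/2$.

Let $h_1=0$ and $h_2=(1,\dots,1,-\sqrt m)$, so that both designs are Pareto robust. Making their means equal in the first $m$ scenarios gives a point of $F$. For allocations on single scenarios, this yields

$$I(n)\le\sum_{k\le m}\frac{n_{1\{k\}}n_{2\{k\}}}{2(n_{1\{k\}}+n_{2\{k\}})}\le\frac{C(n)}8.$$

Thus $T_1\ge8$.

Now give each design weight $\alpha=\sqrt{1-t^2}$ on the full batch and weight $\beta=(4+\varepsilon)/m$ on $\{s\}$. Let $u=(1,\dots,1,0)/m$. Write $\bar X$ for the sample mean of the full batches and $\bar Y$ for that of the single runs. The estimator

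$$u^T\bar X-\frac t{\sqrt m}(\bar X_s-\bar Y)$$

is unbiased for $u^Th_i$. By the Gauss-Markov theorem,

$$u^TV_iu\le\frac{1-t^2}{m\alpha}+\frac{t^2}{m\beta},$$

which is below $1/4$ for $t$ close to one. Likewise, $V_{i,ss}\le1/\beta\le m/4$.

The set $F$ is contained in $\{u^Tg_1\ge u^Tg_2\}\cup\{g_{2s}\ge g_{1s}\}$, so (4) gives $I(n)\ge1$. The cost $2(s\alpha+\beta)$ tends to $(8+2\varepsilon)/m$ as $t\uparrow1$. Taking $\varepsilon$ small completes the proof. ∎

## 5 CONCLUSIONS

For Gaussian outputs with known covariances and a common totally positive correlation matrix $R$, common random numbers across scenarios improve the optimal rate of Pareto robust R&S by at most $1/\gamma(R)$, and this bound is sharp for each such $R$. Pairs of scenarios then retain at least half of the optimal rate. With a single Pareto robust design, the determinantal allocation is exactly optimal for all positive definite covariances.

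With several Pareto robust designs, we have bounded the speed-up but have not given a formula for the optimal allocation of each configuration. Unknown covariances, non-Gaussian outputs and correlation between designs also remain to be studied.
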